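# Spurious Local Minima Near the Ground Truth of Non-overlapping Convolutional Neural Networks with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the empirical squared loss of non-overlapping convolutional neural networks (CNNs) with Gaussian inputs. Zhong, Song and Dhillon showed that a sample size nearly linear in the input dimension $d$ makes the Hessian positive definite at each *fixed* point of a ball around the ground truth. They also showed that gradient descent converges in this ball if it uses *fresh samples* at every step. We prove that neither restriction can be dropped.

We construct a smooth monotone activation, satisfying all their assumptions, for which a network with two orthonormal kernels has spurious local minima in the ball until the sample size is of order $d^2$. At nearly linear sample size there are $\exp(d/\mathrm{polylog}\,d)$ of them, and the nearest lies at distance $\widetilde O(d^{-1/2})$.

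We also give matching upper bounds. If the derivative of the activation grows like $|z|^p$ with $0<p\le1$, the worst-case sample complexity is $\Theta(d^{1+p})$ for removing the spurious minima and $\Theta(d^{(3+p)/2})$ for strong convexity. Our bounds are also tight in the radius and the number of patches. With a single kernel, nearly linearly many samples always remove the spurious minima.

## 1 Introduction

Convolutional neural networks are a standard tool in machine learning, and they are trained by running gradient methods for many passes over one data set. Since the loss is non-convex, a basic theoretical question is when such training recovers the network that generated the data.

A common approach has two steps. One shows that the loss is well behaved in a ball around the ground truth, and then finds an initial point in that ball. This was done for fully connected networks in [ZSJBD17] and for non-overlapping CNNs with multiple kernels in [ZSD17]. Both works cover a large class of activations with nearly linearly many samples.

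The authors of [ZSD17] point out a limitation in their Section 5. Their Hessian bound holds at a point chosen independently of the data, and is not proved at all points of the ball at once. Their algorithm therefore resamples at every iteration. Their experiments succeed without resampling, and later analyses of related models avoid it [ZYWG19, CG19, FCL20]. One may thus suspect that the limitation comes only from the proof.

In this paper, we show that it is real. Under the assumptions of [ZSD17], the ball can contain exponentially many spurious local minima (Section 4). We then find how many samples are needed to remove them (Section 5) and to make the loss convex (Section 6). Finally, we show that these minima require more than one kernel (Section 7).

Let $k$ be the kernel size, $r$ the number of patches, $d=rk$, and $\delta$ the radius of the ball. Put $\Gamma=\delta\sqrt{k/r}$. For sample sizes $n\ge d\cdot\mathrm{polylog}\,d$ and radii in the range considered in [ZSD17], our contributions are as follows.

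1. For each $p\in(0,1]$, we construct an activation for which two orthonormal kernels have spurious local minima in the ball whenever $n\le ck\Gamma^{2p}$.
2. For every smooth activation in the class, $n\ge Ck\Gamma^{2p}$ samples make gradient descent converge linearly from every point of the ball, without resampling.
3. The corresponding threshold for strong convexity is $\Theta(k\Gamma^{1+p})$.
4. With one kernel, $\widetilde O(k)$ samples leave the ground truth as the only critical point in the ball.

## 2 Related Work

Recovery of a single convolutional kernel is studied in [BG17, DLT18, GKM18]. Cao and Gu [CG19] avoid sample splitting for one kernel and Lipschitz monotone activations by modifying the gradient. Zhang et al. [ZYWG19] analyze gradient descent on a fixed sample for fully connected ReLU networks. Fu, Chi and Liang [FCL20] prove uniform local strong convexity for sigmoid networks with the cross entropy loss. Mei, Bai and Montanari [MBM18] match empirical and population critical points using $\widetilde O(d)$ samples, under sub-Gaussian gradients and sub-exponential Hessians. Those tail conditions do not follow from the assumptions of [ZSD17].

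Spurious local minima are known for specially chosen data or labels [AHW95, YSJ19, DLS19] and for the population loss of ReLU networks [SS18, ZBGL26]. In our example the inputs are Gaussian, the labels are exact, and the minima lie where the population loss is strongly convex.

The closest lower bound we know is by Liu, Wang and Wu [LWW24]. For phase retrieval, they show that local convexity and one-point convexity fail with $o(d\log d)$ samples. Our thresholds exceed $d$ by a polynomial factor, and we obtain actual local minima.

Several of our tools come from earlier work. The bad effect of aligning the parameters with one sample is familiar from phase retrieval [MWCC20, LWW24]. Leave-one-out arguments are used in [EBBLY13, MWCC20]. Treating the few largest samples separately is standard in covariance estimation [ALPT10].

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The notation $\widetilde O$ hides logarithmic factors.

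## 3 Problem Formulation

An input in $\mathbb R^d$ consists of $r$ disjoint patches, written as the columns of $X=[x_1\cdots x_r]\in\mathbb R^{k\times r}$. The network with kernels $W=[w_1\cdots w_t]\in\mathbb R^{k\times t}$ outputs
$$g(W;X)=\sum_{j=1}^t\sum_{i=1}^r\phi(w_j^\top x_i).$$
The ground truth $W^*$ has singular values $\sigma_1\ge\dots\ge\sigma_t>0$. The sample $S$ consists of $n$ independent standard Gaussian matrices $X_s$ with labels $y_s=g(W^*;X_s)$. The *Empirical Risk* and *Expected Risk* are
$$\widehat f_S(W)=\frac1{2n}\sum_{s=1}^n\big(g(W;X_s)-y_s\big)^2,\qquad f_{\mathcal D}=\mathbb E\,\widehat f_S .$$
A local minimum of $\widehat f_S$ is *spurious* if its value is positive.

Unless stated otherwise, $\phi$ has the following three properties. They are the assumptions of the convergence theorems in [ZSD17].

**Property 3.1.** For some $L_1>0$ and $p\ge0$, we have $0\le\phi'(z)\le L_1|z|^p$.

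**Property 3.2.** For $z\sim\mathcal N(0,1)$, put $\alpha_q=\mathbb E[\phi'(\sigma z)z^q]$ and $\beta_q=\mathbb E[\phi'(\sigma z)^2z^q]$. For every $\sigma>0$,
$$\rho(\sigma):=\min\{\beta_0-\alpha_0^2-\alpha_1^2,\ \beta_2-\alpha_1^2-\alpha_2^2,\ \alpha_0\alpha_2-\alpha_1^2,\ \alpha_0^2\}>0.$$

**Property 3.3.** The derivative $\phi'$ is $L_2$-Lipschitz.

If $p>1$, then $\phi'(0)=0$ and so $\phi'(z)\le L_2|z|$. We may therefore assume $p\in[0,1]$. If $\phi$ is not $C^2$, Hessian bounds are understood almost everywhere. This suffices for strong convexity because the gradient is locally Lipschitz.

**Fact 3.4** ([ZSD17, Lemma D.1]). *Let $H=\nabla^2f_{\mathcal D}(W^*)$. Then $H\succeq\mu rI$ with $\mu=\Omega(\rho(\sigma_t)/(\kappa^2\lambda))$, where $\kappa=\sigma_1/\sigma_t$ and $\lambda=\prod_i(\sigma_i/\sigma_t)$.*

**Definition 3.5.** Let
$$\mathcal B_\delta=\{W:\|W-W^*\|_F\le\delta\},\qquad \Gamma=\delta\sqrt{k/r},\qquad \ell=\log(nd).$$

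The quantity $\Gamma$ measures how far a perturbation of norm $\delta$ can move all $r$ pre-activations of one sample.

Positive constants $c,C$ may depend on $\phi$, $t$ and the singular values of $W^*$. They never depend on $n,k,r$ or $\delta$. With this convention, the radius in [ZSD17] is of order $r^{-2}$. We write "w.h.p." for probability at least $1-1/(nd)$.

## 4 Spurious Local Minima Near the Ground Truth

In this section, we state our main result. Its proof is in Appendices C and D.

**Theorem 4.1** (Spurious local minima). *For every $p\in(0,1]$, there are a $C^\infty$ activation $\phi_p$ with Properties 3.1–3.3 and a constant $\epsilon>0$ such that the following holds. Let $W^*$ consist of two orthonormal kernels, let $m$ be an integer, and suppose that*
$$\delta\le\epsilon r^{-3/2},\qquad n\ge\epsilon^{-2}d\,\ell^4,\qquad 1\le m\le\epsilon^2\,\Gamma^2(k/n)^{1/p}.$$
*Then w.h.p. $\widehat f_S$ has at least $\frac12\binom nm$ spurious local minima in $\mathcal B_\delta$. At each of them, $\nabla^2\widehat f_S\succeq H/2$.*

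The value $m=1$ is allowed as long as $n\le\epsilon^{2p}k\Gamma^{2p}$. For $p=1$ and fixed $r$ and $\delta$, this range extends to $n=\Theta(d^2)$. If instead $n=d\cdot\mathrm{polylog}\,d$, we may take $m=d/\mathrm{polylog}\,d$, which gives $\exp(d/\mathrm{polylog}\,d)$ minima.

The example has $\kappa=\lambda=1$, and its activation does not depend on $n$ or $d$. It is consistent with the theorems of [ZSD17], because the locations of the minima depend on the sample.

## 5 Linear Convergence of Gradient Descent without Resampling

The next theorem shows that Theorem 4.1 is tight up to constants.

**Theorem 5.1** (Convergence on a fixed sample). *Let $\delta\le c/\sqrt r$ and $n\ge Ck(\ell^4+\Gamma^{2p})$. W.h.p., for all $W\in\mathcal B_\delta$ and all step sizes $0<\eta\le c/r^2$,*
$$\|W-\eta\nabla\widehat f_S(W)-W^*\|_F^2\le(1-\eta\mu r/5)\,\|W-W^*\|_F^2 .$$
*In particular, $W^*$ is the only critical point in $\mathcal B_\delta$.*

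The step size and the rate have the same dependence on $r$ as in [ZSD17]. The proof is in Appendix E.1.

**Corollary 5.2.** *Consider the example of Theorem 4.1, and let $\delta_*=\sqrt{r/k}\,(n/k)^{1/(2p)}$. If $n\ge Cd\ell^4$ and $\delta_*\le cr^{-3/2}$, then w.h.p. the distance from $W^*$ to the nearest spurious local minimum is $\Theta(\delta_*)$.*

*Proof.* Apply Theorem 4.1 with $m=1$ and $\delta=\delta_*/\epsilon$. Apply Theorem 5.1 with $\delta$ a small multiple of $\delta_*$. ∎

For $p=1$ and fixed $r$, this distance is $\Theta(\sqrt n/d)$. When $n=o(d^{3/2})$, it is smaller than the $\widetilde O(\sqrt{d/n})$ error bound for tensor initialization in [ZSD17]. Hence that error bound alone cannot guarantee convergence on a fixed sample.

## 6 Uniform Positive Definiteness of the Hessian

We now turn to strong convexity on the whole ball. The proofs are in Appendix E.2.

**Theorem 6.1** (Upper bound). *If $\delta\le c/r$ and $n\ge Ck(\ell^4+\Gamma^{1+p})$, then w.h.p. $\frac12H\preceq\nabla^2\widehat f_S\preceq\frac32H$ throughout $\mathcal B_\delta$.*

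**Theorem 6.2** (Lower bound). *Let $p\in[0,1]$, and let $\phi$ be any non-convex $C^2$ function with*
$$|\phi'(z)|\le L_1(1+|z|)^p,\qquad|\phi''|\le L_2,\qquad\liminf_{z\to+\infty}\phi(z)/z^{1+p}>0.$$
*Let $W^*$ consist of two orthonormal kernels. If $\delta\le1/r$ and $k\le n\le ck\Gamma^{1+p}$, then with probability at least $0.9$, $\widehat f_S$ is not convex on $\mathcal B_\delta$.*

Theorem 6.2 applies to $\phi_p$, and for $p=0$ to $z+\tanh z$. So Theorem 6.1 is tight for every $p$. The lower bound also covers GELU and SiLU, for which convexity at fixed $r$ and $\delta$ needs $\Omega(d^{3/2})$ samples.

The three smooth activations highlighted in [ZSD17] avoid this worst case.

**Proposition 6.3.** *Let $\phi$ be sigmoid, tanh or squared ReLU. If $\delta\le c/r$ and $n\ge Ck\ell^4$, then w.h.p. $\nabla^2\widehat f_S\succeq H/2$ throughout $\mathcal B_\delta$.*

## 7 Networks with a Single Kernel

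Two kernels are the fewest for which Theorem 4.1 can hold. We prove the following in Appendix F.

**Theorem 7.1** (One kernel). *Let $t=1$, $\delta\le c/r$ and $n\ge Ck\ell^4$. W.h.p. the ground truth is the only critical point of $\widehat f_S$ in $\mathcal B_\delta$.*

Thus, for the activation $\phi_1$, a second kernel raises the sample size needed to clear the ball from nearly linear to quadratic.

## 8 Conclusion

We have determined how many samples make the local guarantees of [ZSD17] hold uniformly over a ball. For their class of smooth activations, the answer is quadratic in the dimension.

Our results have three limits. The activation in Theorem 4.1 is built for the purpose. We do not show that gradient descent started from the tensor initialization is trapped. We also do not optimize the dependence on the number of kernels or the condition number.

## 9 Proof Sketch

This section gives intuition. Complete proofs are in the appendix.

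### 9.1 A sample that holds itself in place

Suppose $r=1$ and a sample $x$ has a positive residual. Since $\phi$ is monotone, its gradient pushes each kernel in the direction $-x$. With one kernel, this can only remove the residual.

With two kernels, the other samples couple $w_1$ and $w_2$. When $w_2$ moves along $-x$, they make $w_1$ compensate by moving along $+x$.

We choose $\phi$ to have a high plateau where $w_1^\top x$ lands and a steep slope where $w_2^\top x$ lands. The plateau keeps the residual positive and exerts no force on $w_1$. The residual keeps pushing $w_2$, which holds $w_1$ on the plateau. This balance needs a slope of order $\sqrt{n/k}$, and Property 3.1 allows such a slope at pre-activations of order $(n/k)^{1/(2p)}$.

### 9.2 Many samples at once

Different samples are nearly orthogonal, so most sets of $m$ samples can be held in this way simultaneously. We replace their losses by convex quadratics and truncate the activation on all other samples. The resulting surrogate is strongly convex. A leave-one-out argument shows that it equals the true loss near its minimizer.

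### 9.3 Upper bounds

In any direction, all but $k/(r\ell)$ samples have bounded empirical moments. The exceptional samples have root-mean-square pre-activations $O(\sqrt\ell+\Gamma)$, which gives the two thresholds. For one kernel, Gaussian conditioning shows that some exceptional sample would have to hold itself in place, and monotonicity forbids this.

## References

- [AHW95] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NIPS, 1995.
- [ALPT10] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. J. Amer. Math. Soc., 2010.
- [BG17] A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. arXiv:1702.07966.
- [CG19] Y. Cao, Q. Gu. Tight sample complexity of learning one-hidden-layer convolutional neural networks. arXiv:1911.05059.
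- [DLS19] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
- [DLT18] S. Du, J. Lee, Y. Tian. When is a convolutional filter easy to learn? arXiv:1709.06129.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.
- [EBBLY13] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. PNAS, 2013.
- [FCL20] H. Fu, Y. Chi, Y. Liang. Guaranteed recovery of one-hidden-layer neural networks via cross entropy. arXiv:1802.06463.
- [GKM18] S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547.
- [LWW24] K. Liu, Z. Wang, L. Wu. The local landscape of phase retrieval under limited samples. IEEE Trans. Inf. Theory, 2024.
- [MBM18] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.
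- [MWCC20] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.
- [SS18] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [YSJ19] C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. arXiv:1802.03487.
- [ZBGL26] J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
- [ZSD17] K. Zhong, Z. Song, I. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440.
- [ZSJBD17] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. arXiv:1706.03175.
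- [ZYWG19] X. Zhang, Y. Yu, L. Wang, Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808.

# Appendix

## A Notation

We write $a\lesssim b$ for $a\le Cb$, and we always have $\delta\le1$. Matrices carry the trace inner product. We put $\|A\|_H^2=\langle A,HA\rangle$, and likewise for $H^{-1}$.

Let $x_{si}$ be patch $i$ of sample $s$. For $I\subseteq[n]$, let $X_I$ be the $k\times r|I|$ matrix of all patches of the samples in $I$. Write $\Delta=W-W^*$ and
$$R_s(W)=g(W;X_s)-y_s,\qquad f_s=\tfrac12R_s^2,\qquad J_s=\nabla R_s,\qquad J_s^*=J_s(W^*).$$
Then $H=\mathbb E[J_s^*\otimes J_s^*]$. For $A=[a_1\cdots a_t]$,
$$\nabla^2f_s(W)[A,A]=\langle J_s(W),A\rangle^2+R_s(W)\sum_{i,j}\phi''(w_j^\top x_{si})(a_j^\top x_{si})^2.\tag{1}$$
We also define
$$D_s(A)=\|X_s^\top A\|_F/\sqrt r,\qquad Q_s=1+D_s(W^*)+D_s(\Delta),\qquad m_0=\lfloor k/(r\ell)\rfloor.$$
Let $I(A)$ be a set of $m_0$ indices with the largest values of $D_s(A)$.

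Fix a non-decreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

## B Preliminaries

### B.1 Useful facts

**Fact B.1** ([DS01]). *For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+u$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-u$ fails with probability at most $e^{-u^2/2}$.*

**Fact B.2** (Matrix Bernstein, [Tro12]). *Let $Y_s$ be independent centered symmetric $N\times N$ matrices with $\|Y_s\|\le b$ and $\|\sum_s\mathbb EY_s^2\|\le v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_sY_s\big\|\ge u\Big]\le2N\exp\big(-u^2/(2v+2bu/3)\big).$$

**Fact B.3.** *Let $W^*$ consist of two orthonormal kernels. For $z\sim\mathcal N(0,1)$, put $\alpha=(\mathbb E\phi'(z))^2$ and $\beta=\mathbb E\phi'(z)^2$. If the columns of $A$ are orthogonal to both kernels, then*
$$HA=rAM,\qquad M=\begin{pmatrix}\beta&\alpha\\\alpha&\beta\end{pmatrix}.$$

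*Proof.* Column $l$ of $HA$ is
$$\sum_{i,i',j}\mathbb E\big[\phi'(w_j^{*\top}x_i)\,\phi'(w_l^{*\top}x_{i'})\,(a_j^\top x_i)\,x_{i'}\big].$$
The part of each patch orthogonal to the kernels is centered and independent of all pre-activations. So the terms with $i\ne i'$ vanish, and each term with $i=i'$ equals $M_{jl}a_j$. ∎

### B.2 Bounds for one sample

The next lemma uses only Property 3.3 and the bound $|\phi'(z)|\le L_1(1+|z|)^p$.

**Lemma B.4.** *For every $A$ and every $V$ on the segment from $W^*$ to $W$,*
$$|\langle J_s(V),A\rangle|\lesssim rQ_s^pD_s(A),\qquad|\langle J_s(V)-J_s^*,A\rangle|\lesssim rD_s(\Delta)D_s(A).\tag{2}$$
*Moreover,*
$$\big|\nabla^2f_s(W)[A,A]-\langle J_s^*,A\rangle^2\big|\lesssim r^2Q_s^pD_s(\Delta)D_s(A)^2.\tag{3}$$

*Proof.* We have $\langle J_s(V),A\rangle=\sum_{i,j}\phi'(v_j^\top x_{si})\,a_j^\top x_{si}$. Since $p\le1$, Jensen's inequality gives $\sum_{i,j}\phi'(v_j^\top x_{si})^2\lesssim rQ_s^{2p}$. Cauchy–Schwarz now gives the first bound in (2). The second follows from Cauchy–Schwarz and Property 3.3.

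Integrating along the segment gives $|R_s(W)|\lesssim rQ_s^pD_s(\Delta)$. The sum in (1) is at most $L_2rD_s(A)^2$ in absolute value. Finally, factor $\langle J_s(W),A\rangle^2-\langle J_s^*,A\rangle^2$ as a difference of squares and apply (2). This proves (3). ∎

### B.3 A high-probability event

**Lemma B.5.** *Let $n\ge Ck\ell^4$. With probability at least $1-e^{-3\ell}$, the following event $\mathcal E$ holds.*

- *(I) $|w_j^{*\top}x_{si}|\le4\sigma_1\sqrt\ell$ for all $s,i,j$.*
- *(II) $\|X_I\|^2\lesssim k+r|I|\log(en/|I|)$ for all nonempty $I\subseteq[n]$.*
- *(III) $\|H^{-1/2}\nabla^2\widehat f_S(W^*)H^{-1/2}-\mathrm{Id}\|\lesssim\ell^2\sqrt{k/n}$.*

*Proof.* Part (I) fails with probability at most $2nrt\,e^{-8\ell}\le2e^{-7\ell}$.

For (II), apply Fact B.1 with $u^2=2|I|\log(en/|I|)+10\ell$. A union bound gives failure probability at most $ne^{-5\ell}$. The term $10\ell$ is absorbed because $\ell\le k+r+|I|\log(en/|I|)$.

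For (III), let $\xi=H^{-1/2}J_s^*$. Then $\mathbb E[\xi\otimes\xi]=\mathrm{Id}$, so $\|\mathbb E\xi\|_F\le1$. The matrix $J_s^*$ is a sum of $r$ independent terms, whose Frobenius norms have $L^q$ norm $O(q\sqrt k)$ for $q\ge2$. Symmetrization and the Khintchine–Kahane inequality give
$$\big(\mathbb E\|J_s^*-\mathbb EJ_s^*\|_F^q\big)^{1/q}\lesssim q^{3/2}\sqrt{rk}.$$
By Fact 3.4, $(\mathbb E\|\xi\|_F^q)^{1/q}\lesssim q^{3/2}\sqrt k$. Taking $q=10\ell$ shows that $\|\xi\|_F^2\le b:=Ck\ell^3$ except with probability $e^{-10\ell}$.

Set $\xi$ to zero outside this event. By Cauchy–Schwarz, this changes its second moment by $O(ke^{-5\ell})$. Apply Fact B.2 to the centered truncated matrices, with $v=nb$ and $N=kt$. The deviation is $O(\sqrt{b\ell/n})$ except with probability $e^{-5\ell}$. ∎

**Lemma B.6.** *On $\mathcal E$, the following hold for all $A$ and all $W\in\mathcal B_\delta$.*

*(a) If $|I|\le4m_0$, then $\|X_I\|^2\lesssim k$ and $\sum_{s\in I}D_s(A)^2\lesssim(k/r)\|A\|_F^2$. For $s\in I$, we have $D_s(\Delta)\le Q_s\lesssim\sqrt\ell+\Gamma$.*

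*(b) $\frac1n\sum_{s\notin I(A)}D_s(A)^4\lesssim\|A\|_F^4$.*

*(c) If $\|A\|_F=1$ and $I\supseteq I(W^*)\cup I(\Delta)\cup I(A)$, then*
$$\frac1n\sum_{s\notin I}Q_sD_s(\Delta)D_s(A)^2\lesssim\delta,\qquad\frac1n\sum_{s\notin I}Q_s^2D_s(A)^2\lesssim1.$$

*Proof.* Part (a) follows from (I) and (II).

For (b), let $\|A\|_F=1$. By (II), the $j$-th largest value of $D_s(A)^2$ is $O(k/(rj)+\log(en/j))$. Since $m_0+1\ge k/(r\ell)$, the squares of these bounds sum over $j>m_0$ to $O(k\ell/r+n)=O(n)$.

Part (c) follows from (b) and Hölder's inequality. ∎

### B.4 The truncated loss

Let $\Lambda=20(1+\sigma_1)\sqrt\ell$. Define $\widetilde\phi$ by
$$\widetilde\phi(0)=\phi(0),\qquad\widetilde\phi'(z)=\phi'(z)\big(1-\chi(|z|/\Lambda)\big).$$
Then $\widetilde\phi=\phi$ on $[-\Lambda,\Lambda]$. Let $\widetilde R_s,\widetilde J_s,\widetilde f_s$ be defined with the activation $\widetilde\phi$ and the original label $y_s$. For $T\subseteq[n]$, put
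$$G_T=\frac1n\sum_{s\notin T}\widetilde f_s.$$

**Lemma B.7.** *On $\mathcal E$, for all $|T|\le m_0$, we have $G_T(W^*)=0$ and $\nabla G_T(W^*)=0$. Throughout $\mathcal B_\delta$,*
$$(1-\epsilon_H)H\preceq\nabla^2G_T\preceq(1+\epsilon_H)H,\qquad\epsilon_H=C\big(r\delta+\ell^2\sqrt{k/n}\big).$$

*Proof.* By (I), truncation does not change the network near $W^*$ on any sample. This gives the first statement. Also, $\widetilde\phi$ satisfies Properties 3.1 and 3.3 with constants independent of $\Lambda$. Hence (3) holds for $\widetilde f_s$.

The derivative of $\widetilde\phi$ is $O(\sqrt\ell)$, and its range has length $O(\ell)$. Therefore
$$|\widetilde R_s|\lesssim r\ell,\qquad|\langle\widetilde J_s,A\rangle|\lesssim r\sqrt\ell\,D_s(A),\qquad|\nabla^2\widetilde f_s[A,A]|\lesssim r^2\ell\,D_s(A)^2.\tag{4}$$
Let $\|A\|_F=1$ and $I=T\cup I(W^*)\cup I(\Delta)\cup I(A)$. Outside $I$, use (3) and Lemma B.6(c). On $I$, use (4) at both $W$ and $W^*$, together with Lemma B.6(a). We obtain
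$$\big|\nabla^2G_T(W)[A,A]-\nabla^2\widehat f_S(W^*)[A,A]\big|\lesssim r^2\delta+r\ell k/n.$$
The lemma follows from (III) and $H\succeq\mu rI$. ∎

## C Properties of the Activation Function

Fix $p\in(0,1]$. For a constant $K\ge\max\{4,2^{1/p}\}$ chosen below, define
$$\phi_p(z)=\sum_{a\ge0}K^{a(1+p)}\chi(z/K^a)\;-\;K^{-1/2}\sum_{a\ge0}K^{ap}\int_0^{-z}\chi(u/K^a)\,du .$$
Both sums are locally finite. The first vanishes for $z\le1$, and the second vanishes for $z\ge-1$.

**Proposition C.1.** *The function $\phi_p$ is $C^\infty$ and has Properties 3.1–3.3, with $L_1$ and $L_2$ independent of $K$.*

*Proof.* We have
$$\phi_p'(z)=\sum_aK^{ap}\chi'(z/K^a)+K^{-1/2}\sum_aK^{ap}\chi(-z/K^a)\ge0 .$$
Only terms with $K^a\le|z|$ contribute. The first sum has at most one nonzero term. The second is at most $2|z|^p$ because $K^p\ge2$. So we may take $L_1=\max\{2,\|\chi'\|_\infty\}$.

At most one term of $\phi_p''$ is nonzero, and it carries the factor $K^{a(p-1)}\le1$. This gives Property 3.3.

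For Property 3.2, put $\psi(z)=\phi_p'(\sigma z)$. The first two quantities in $\rho(\sigma)$ are the squared Gaussian $L^2$ distances of $\psi$ and $z\psi$ from the affine functions. Both functions are continuous, nonzero, and vanish on an interval, so these distances are positive. The third quantity is positive by strict Cauchy–Schwarz for the Gaussian measure weighted by $\psi$. The fourth is clearly positive. ∎

Take $\alpha,\beta$ from Fact B.3, and set
$$\theta=\alpha/\beta\in(0,1),\qquad\nu=\beta-\theta\alpha>0.$$
Since $\phi_p'\ge\chi'$ and $\beta\le L_1^2$, we have $\theta\ge\theta_0:=(\mathbb E\chi'(z))^2/L_1^2$. This bound does not depend on $K$. We now fix
$$K=\max\{2^{1/p},(20/\theta_0)^2\}.$$

**Proposition C.2.** *For each $B=K^a$ with $a\ge0$, there are $\gamma\in[B^p/\sqrt K,\,2B^p/\sqrt K]$ and $b\in[\sqrt KB/2,\,3\sqrt KB]$ such that*
$$\phi_p(z_1)+\phi_p(z_2)=\gamma(z_2+b)\qquad\text{whenever }z_1,-z_2\in[2B,KB].$$

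*Proof.* On $[2B,KB]$, the function $\phi_p$ equals the constant $h=\sum_{a'\le a}K^{a'(1+p)}\in[B^{1+p},2B^{1+p}]$. On $[-KB,-2B]$, it is affine with slope $\gamma=K^{-1/2}\sum_{a'\le a}K^{a'p}$. Write it there as $\gamma(z+b)-h$.

On $[-2B,0]$ we have $0\le\phi_p'\le\gamma$, so $\phi_p(-2B)\in[-2\gamma B,0]$. Hence $h/\gamma\le b\le h/\gamma+2B$, which gives the stated range. ∎

## D Spurious Local Minima Near the Ground Truth

This section proves Theorem 4.1. Here $\phi=\phi_p$. Hidden constants depend on $p$ but not on $\epsilon$, which is taken sufficiently small.

### D.1 Choice of scale

Let $B$ be the least power of $K$ with $B^{2p}\ge\nu Kn/k$, and take $\gamma,b$ from Proposition C.2. Define
$$\tau=\gamma^2k/n,\qquad\zeta=b\tau/(\tau+\nu).$$
Then $B=\Theta((n/k)^{1/(2p)})$, $\gamma\ge1$ and $\nu\le\tau\lesssim1$. In particular $b/2\le\zeta\le b$. By the choice of $K$,
$$5B\le\theta\zeta\le\zeta\le KB/2,\qquad\tau(b-\zeta)=\nu\zeta.\tag{5}$$

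Put $\epsilon_1=\epsilon/\sqrt r$. The hypotheses of Theorem 4.1 give
$$\epsilon_H\lesssim\epsilon_1,\qquad\ell/B\lesssim\epsilon_1,\qquad B\sqrt{mr/k}\lesssim\epsilon\delta,\qquad r\sqrt{m\ell/k}\lesssim\epsilon_1.\tag{6}$$
The first bound is immediate. The second uses $B\gtrsim\sqrt{n/k}$. The third restates the bound on $m$. The fourth follows from the second and third, since $\delta\sqrt r\le1$.

For small $\epsilon$, we therefore have $\epsilon_H\le1/2$, $\Lambda<B$, $m+1\le m_0$ and $\ell\le k$.

Let $\Pi$ project onto the orthogonal complement of the two kernels. Put $\bar x_s=\sum_ix_{si}$ and $u_s=\Pi\bar x_s$. Bernstein's inequality for sub-exponential variables and a union bound show that, with probability at least $1-e^{-3\ell}$,
$$\big|\langle\Pi x_{si},\Pi x_{s'i'}\rangle-k\,\mathbf 1_{(s,i)=(s',i')}\big|\lesssim\sqrt{k\ell}\qquad\text{for all }s,i,s',i'.$$
Call this event $\mathcal E'$. On $\mathcal E\cap\mathcal E'$, summing these bounds and using (I) and (6) gives, for $s'\ne s$,
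$$\begin{aligned}u_s^\top x_{si}&=k(1+O(\epsilon_1)),&\qquad u_s^\top\bar x_s=\|u_s\|^2&=rk(1+O(\epsilon_1)),\\ |u_s^\top\bar x_{s'}|&\lesssim r^2\sqrt{k\ell},&\|\bar x_s-u_s\|&\lesssim\epsilon_1\sqrt{rk}.\end{aligned}\tag{7}$$
Lemma B.6(a) also gives $\|x_{si}\|\lesssim\sqrt k$.

### D.2 A strongly convex surrogate

Fix $T\subseteq[n]$ with $|T|=m$, and define
$$q_s(W)=\tfrac12\big(\gamma(w_2^\top\bar x_s+rb)-y_s\big)^2,\qquad F=G_T+\frac1n\sum_{s\in T}q_s .$$
For $s\in[n]$, let $F^{(s)}$ be $F$ with the term of sample $s$ deleted. Let $\widehat W$ and $W^{(s)}$ be the lexicographically first minimizers of $F$ and $F^{(s)}$ over $\mathcal B_\delta$.

The matrix $W^{(s)}$ is independent of $X_s$, and its columns have norm at most $2$. Hence the event
$$\mathcal E_T:\qquad|w_j^{(s)\top}x_{si}|\le8\sqrt\ell\quad\text{for all }s,i,j$$
fails with probability at most $4e^{-7\ell}$.

**Lemma D.1.** *On $\mathcal E\cap\mathcal E'\cap\mathcal E_T$, the point $\widehat W$ is a spurious local minimum of $\widehat f_S$ with $\nabla^2\widehat f_S(\widehat W)\succeq H/2$. Moreover, $T=\{s:|\widehat w_2^\top x_{s1}|>\Lambda\}$.*

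*Proof.* We use Claims D.2–D.4 below. By Claim D.3, $f_s=\widetilde f_s$ near $\widehat W$ for $s\notin T$. By Claim D.4 and Proposition C.2, $f_s=q_s$ near $\widehat W$ for $s\in T$. So $\widehat f_S=F$ near $\widehat W$, and Claim D.2 gives the local minimum and its Hessian bound.

Claims D.3 and D.4 also give the description of $T$. Since $T\ne\emptyset$, (I) shows that $\widehat W\ne W^*$. Therefore
$$\widehat f_S(\widehat W)\ge G_T(\widehat W)\ge\tfrac14\|\widehat W-W^*\|_H^2>0.\qquad∎$$

The following claims hold on the same event.

**Claim D.2.** *The Hessians of $F$ and of each $F^{(s)}$ are at least $H/2$ on $\mathcal B_\delta$. Their minimizers lie in $\mathcal B_{\delta/2}$. For every $U\in\mathcal B_\delta$,*
$$\|U-\widehat W\|_F\lesssim r^{-1/2}\|\nabla F(U)\|_{H^{-1}}\lesssim r^{-1}\|\nabla F(U)\|_F.\tag{8}$$

*Proof.* The Hessian bound follows from Lemma B.7 and the convexity of $q_s$. By (I) and (6), $q_s(W^*)\lesssim\gamma^2r^2B^2$. Hence
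$$F(W^*)\lesssim mr^2B^2/k\lesssim r\epsilon^2\delta^2.$$
On the other hand, $F(W)\ge G_T(W)\ge\mu r\|\Delta\|_F^2/4$. So the minimizer lies within $O(\epsilon\delta)$ of $W^*$. The same argument applies to $F^{(s)}$.

In particular $\nabla F(\widehat W)=0$, so $\frac12\|U-\widehat W\|_H^2\le\langle\nabla F(U),U-\widehat W\rangle$. Cauchy–Schwarz and $H\succeq\mu rI$ give (8). ∎

**Claim D.3.** *If $s\notin T$, then $|\widehat w_j^\top x_{si}|<\Lambda$ for all $i,j$.*

*Proof.* Let $V=W^{(s)}$. Then $\nabla F(V)=\frac1n\nabla\widetilde f_s(V)$. By (4) and Lemma B.6(a), its norm is $O(r\ell^{3/2}\sqrt{rk}/n)$. By (8),
$$|(\widehat w_j-v_j)^\top x_{si}|\lesssim\ell^{3/2}k\sqrt r/n\le\epsilon^2 .$$
The claim follows because $|v_j^\top x_{si}|\le8\sqrt\ell$ and $\Lambda=40\sqrt\ell$. ∎

**Claim D.4.** *If $s\in T$, then $\widehat w_1^\top x_{si}$ and $-\widehat w_2^\top x_{si}$ lie in $(2B,KB)$ for all $i$.*

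*Proof.* Let $V=W^{(s)}$, and put
$$A=[a_1\ \ a_2]=\frac\zeta k\,[\,\theta u_s\ \ {-u_s}\,],\qquad N=\frac{Br^{3/2}}{\sqrt k}.$$
By (6) and (7), $\|A\|_F\lesssim N/r\lesssim\epsilon\delta$. So $V+A\in\mathcal B_\delta$. We show that this point is nearly stationary for $F$.

Let $\bar H$ be the average of $\nabla^2G_T$ along the segment from $V$ to $V+A$. Since $\nabla F^{(s)}(V)=0$ and $\gamma^2/n=\tau/k$,
$$\nabla F(V+A)=\underbrace{(\bar H-H)A}_{E_1}+\underbrace{\frac\tau k\sum_{s'\in T\setminus\{s\}}(a_2^\top\bar x_{s'})\,[\,0\ \ \bar x_{s'}]}_{E_2}+\underbrace{HA+\frac1n\nabla q_s(V+A)}_{E_3}.$$

*(I) Bounding $E_1$.* By Lemma B.7 and Fact B.3,
$$\|E_1\|_{H^{-1}}\le\epsilon_H\|A\|_H\lesssim\epsilon_1\sqrt r\,\|A\|_F\lesssim\epsilon_1N/\sqrt r.$$

*(II) Bounding $E_2$.* The matrix with columns $\bar x_{s'}$, $s'\in T$, has norm at most $\sqrt r\|X_T\|\lesssim\sqrt{rk}$. By (7) and (6),
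$$\|E_2\|_F\lesssim\frac1k\cdot\sqrt{rk}\cdot\sqrt m\cdot\frac Bk\,r^2\sqrt{k\ell}=N\,r\sqrt{m\ell/k}\lesssim\epsilon_1N.$$

*(III) Bounding $E_3$.* Since $(\theta,-1)M=(0,-\nu)$, Fact B.3 gives
$$HA=-\frac{r\nu\zeta}k\,[\,0\ \ u_s].$$
Also,
$$\frac1n\nabla q_s(V+A)=\frac\tau k\Big(v_2^\top\bar x_s+a_2^\top\bar x_s+rb-\frac{y_s}\gamma\Big)[\,0\ \ \bar x_s].$$
Here $|v_2^\top\bar x_s|+|y_s|/\gamma\lesssim r\ell\lesssim\epsilon_1rB$, and $a_2^\top\bar x_s=-r\zeta+O(\epsilon_1rB)$. So the bracket equals $r(b-\zeta)+O(\epsilon_1rB)$. By (5) and (7), the leading terms of $E_3$ cancel, and $\|E_3\|_F\lesssim\epsilon_1N$.

Combining the three bounds with (8) gives
$$\|\widehat W-V-A\|_F\lesssim\epsilon_1N/r=\epsilon B/\sqrt k.$$
Together with $\mathcal E_T$, (6) and (7), this yields
$$\widehat w_1^\top x_{si}=\theta\zeta+O(\epsilon B),\qquad\widehat w_2^\top x_{si}=-\zeta+O(\epsilon B).$$
The claim now follows from (5). ∎

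### D.3 Main result

*Proof of Theorem 4.1.* The expected fraction of sets $T$ for which $\mathcal E_T$ fails is at most $4e^{-7\ell}$. By Markov's inequality, with probability at least $1-8e^{-7\ell}$, the event $\mathcal E_T$ holds for at least half of the $\binom nm$ sets.

On $\mathcal E\cap\mathcal E'$, Lemma D.1 gives a spurious local minimum for each such set. These minima are distinct because each determines its set $T$. The total failure probability is at most $2e^{-3\ell}+8e^{-7\ell}\le1/(nd)$. ∎

## E Gradient Descent and the Hessian on a Fixed Sample

### E.1 Linear convergence

*Proof of Theorem 5.1.* Work on $\mathcal E$. For $v\in\mathbb R^n$, write $\|v\|_n^2=\frac1n\sum_sv_s^2$. Define vectors with entries
$$R_s=R_s(W),\qquad P_s=\langle J_s^*,\Delta\rangle,\qquad P_s'=\langle J_s(W),\Delta\rangle.$$
By (III), $\|P\|_n^2\ge\mu r\|\Delta\|_F^2/2$. By (2), both $|R_s-P_s|$ and $|P_s'-P_s|$ are at most
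$$Cr\min\{D_s(\Delta)^2,\ Q_s^pD_s(\Delta)\}.$$
Use the first bound outside $I(\Delta)$ and the second on $I(\Delta)$. Lemma B.6 gives
$$\max\{\|R-P\|_n^2,\|P'-P\|_n^2\}\le Cr\Big(r\delta^2+\frac kn(\sqrt\ell+\Gamma)^{2p}\Big)\|\Delta\|_F^2\le\frac{\|P\|_n^2}{100}.$$
So $\|R\|_n\ge0.9\|P\|_n$ and $\|P'-R\|_n\le0.2\|P\|_n$. It follows that
$$\langle\nabla\widehat f_S(W),\Delta\rangle=\frac1n\sum_sR_sP_s'\ge\tfrac34\|R\|_n^2.$$

Next, let $\|A\|_F=1$, and split the samples at $I=I(W^*)\cup I(\Delta)\cup I(A)$. By (2) and Lemma B.6,
$$\frac1n\sum_s\langle J_s(W),A\rangle^2\lesssim r^2+\frac{rk}n(\sqrt\ell+\Gamma)^{2p}\lesssim r^2 .$$
Cauchy–Schwarz then gives $\|\nabla\widehat f_S(W)\|_F^2\le C_1r^2\|R\|_n^2$ for a constant $C_1$. For $\eta\le1/(C_1r^2)$,
$$\|\Delta-\eta\nabla\widehat f_S(W)\|_F^2\le\|\Delta\|_F^2-\tfrac\eta2\|R\|_n^2\le(1-\eta\mu r/5)\|\Delta\|_F^2.\qquad∎$$

### E.2 Strong convexity

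*Proof of Theorem 6.1.* Work on $\mathcal E$. Let $\|A\|_F=1$ and $I=I(W^*)\cup I(\Delta)\cup I(A)$. Sum (3) over the samples, using Lemma B.6(c) outside $I$ and Lemma B.6(a) on $I$. This gives
$$\|\nabla^2\widehat f_S(W)-\nabla^2\widehat f_S(W^*)\|\lesssim r^2\delta+\frac{rk}n(\sqrt\ell+\Gamma)^{1+p}.$$
Under the hypotheses, the left side is at most $\mu r/4$, and the error in (III) is at most $1/4$. The theorem follows. ∎

*Proof of Theorem 6.2.* Fix $z_0$ with $\phi''(z_0)<0$. Since $n\ge k$, choosing $c$ small makes both $\Gamma$ and $k/r\ge\Gamma^2$ as large as we need.

Let $U=\Pi X_1$, where $\Pi$ projects off the two kernels. By Fact B.1 and Markov's inequality, with probability at least $0.98$,
$$\sigma_{\min}(U)\ge\sqrt k/2,\qquad\|X_1^\top W^*\|_F\le20\sqrt r.$$
Condition on such an $X_1$. Then $|y_1|\lesssim r$. The matrix $Y=U(U^\top U)^{-1}$ satisfies $X_1^\top Y=I_r$ and $\|Y\|\le2/\sqrt k$.

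Let $Z\in\mathbb R^{r\times2}$ have every row equal to $(\Gamma/4,z_0)$, and set
$$W=W^*+Y(Z-X_1^\top W^*),\qquad A=[\,0\ \ Ye_1].$$
Then $X_1^\top W=Z$ and $\|\Delta\|_F\le2\sqrt{r/k}\,(\Gamma/4+|z_0|+20)<\delta$. By (1),
$$\nabla^2f_1(W)[A,A]=\phi'(z_0)^2+\big(r\phi(\Gamma/4)+r\phi(z_0)-y_1\big)\phi''(z_0)\le-c_1r\Gamma^{1+p}$$
for a constant $c_1>0$.

The other samples are independent of $W$ and $A$. By (3), each contributes at most
$$\langle J_s^*,A\rangle^2+Cr^2Q_sD_s(\Delta)D_s(A)^2.$$
This quantity is nonnegative. Every fixed matrix $A'$ satisfies $\mathbb ED_s(A')^4\le3\|A'\|_F^4$. So Fact B.3 and Hölder's inequality bound its mean by $C(r+r^2\delta)\|A\|_F^2\lesssim r/k$.

By Markov's inequality, with conditional probability at least $0.98$,
$$\nabla^2\widehat f_S(W)[A,A]\le-c_1r\Gamma^{1+p}/n+C_2r/k.$$
This is negative if $c<c_1/C_2$. ∎

*Proof of Proposition 6.3.* Work on $\mathcal E$. For sigmoid and tanh, $|R_s|\lesssim r$. For squared ReLU, $\phi''\ge0$ and $R_s\ge-y_s\ge-Cr\ell$. In each case, (1) gives
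$$\nabla^2f_s(W)[A,A]\ge-Cr^2\ell\,D_s(A)^2.$$
Also $\langle J_s^*,A\rangle^2\lesssim r^2\ell D_s(A)^2$ by (I). Use these two bounds on the set $I$ in the proof of Theorem 6.1. We obtain
$$\nabla^2\widehat f_S(W)\succeq\nabla^2\widehat f_S(W^*)-C(r^2\delta+r\ell k/n)\,\mathrm{Id}\succeq H/2.\qquad∎$$

## F Networks with a Single Kernel

This section proves Theorem 7.1. We write $w$ for the single kernel.

Let $T\subseteq[n]$. If $G_T$ is $(\mu r/2)$-strongly convex on $\mathcal B_\delta$ and $\nabla G_T(w^*)=0$, define
$$\Psi_T(v)=\arg\min_{\|\Delta\|\le\delta}\big\{G_T(w^*+\Delta)-v^\top\Delta\big\}.$$
Otherwise put $\Psi_T=0$. By Lemma B.7, the first case holds on $\mathcal E$ for all $|T|\le m_0$.

The map $\Psi_T$ is independent of $X_T$, and $\Psi_T(0)=0$. The first-order optimality conditions give
$$(v-v')^\top\big(\Psi_T(v)-\Psi_T(v')\big)\ge\tfrac{\mu r}2\|\Psi_T(v)-\Psi_T(v')\|^2.$$
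Hence $\Psi_T$ is $2/(\mu r)$-Lipschitz and $v^\top\Psi_T(v)\ge0$.

**Lemma F.1.** *W.h.p., $\mathcal E$ holds together with the following statement. For every $T$ with $1\le m=|T|\le m_0$ and every $a\in\mathbb R^{mr}$ with $\|a\|\le d$, there is $\omega\in[0,Ck/r]$ such that*
$$\|X_T^\top\Psi_T(X_Ta)-\omega a\|\le\sqrt{m\ell}.$$

*Proof.* The case $a=0$ is trivial. Fix $T$ and $a\ne0$, and let $P_a$ project onto $a^\perp$.

The matrix $X_TP_a$ is independent of the pair $(X_Ta,\Psi_T)$. Given this pair, $P_aX_T^\top\Psi_T(X_Ta)$ is a centered Gaussian vector with covariance at most $\delta^2I$. By Fact B.1, its norm is at most $5\delta\sqrt{mr\ell}$, except with probability $e^{-8mr\ell}$.

The component of $X_T^\top\Psi_T(X_Ta)$ along $a$ is $\omega a$, where
$$0\le\omega=\frac{(X_Ta)^\top\Psi_T(X_Ta)}{\|a\|^2}\le\frac{2\|X_T\|^2}{\mu r}.$$
On $\mathcal E$, this is $O(k/r)$.

Take a union bound over $m$, over the at most $n^m$ sets $T$, and over a $(1/n)$-net of the ball of radius $d$. The net has at most $(3nd)^{mr}$ points, so the total failure probability is at most $2e^{-5\ell}$.

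On $\mathcal E$, passing from a net point to a nearby $a$ adds an error $O(k/(rn))\le1$. Finally, $5\delta\sqrt{mr\ell}+1\le\sqrt{m\ell}$, because $\delta\le c/r$ and $\ell\ge4$. ∎

*Proof of Theorem 7.1.* Work on the event of Lemma F.1. Let $w=w^*+\Delta\in\mathcal B_\delta$ be a critical point, and put
$$T=\{s:\max_i|w^\top x_{si}|\ge\Lambda\},\qquad m=|T|.$$
If $m=0$, then $w$ is a critical point of the strongly convex function $G_\emptyset$, so $w=w^*$. We show that $m\ge1$ is impossible.

By (I), each $s\in T$ has a patch with $|\Delta^\top x_{si}|\ge\sqrt\ell$. By (II),
$$m\ell\le\delta^2\|X_T\|^2\lesssim\delta^2(k+mr\ell).$$
Since $\delta\le c/r$, this gives $m\le m_0$.

Criticality says that $\nabla G_T(w)=X_Ta$, where
$$a_{si}=-\tfrac1nR_s(w)\,\phi'(w^\top x_{si}).$$
By convexity, $\Delta=\Psi_T(X_Ta)$. Since $\|X_T\|\lesssim\sqrt k$, we have $|a_{si}|\lesssim rk^{3/2}/n$. As $mr\le k$ and $n\ge Ck$, it follows that $\|a\|\le d$.

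Apply Lemma F.1 and average over the $m$ samples in $T$. Some $s\in T$ satisfies
$$z_i=z_i^*+\omega a_{si}+e_i,\qquad|e_i|\le\sqrt\ell\quad\text{for all }i,$$
where $z_i=w^\top x_{si}$ and $z_i^*=w^{*\top}x_{si}$.

Suppose $R_s\ge0$. Then $a_{si}\le0$, so $z_i\le z_i^*+\sqrt\ell$ for every $i$. By monotonicity of $\phi$ and (I),
$$0\le R_s\le\sum_i\big(\phi(z_i^*+\sqrt\ell)-\phi(z_i^*)\big)\lesssim r\ell.$$
If $R_s<0$, the symmetric argument gives $|R_s|\lesssim r\ell$. In both cases,
$$|\omega a_{si}|\le C\,\frac{k\ell}n\,(1+|z_i|)\le\tfrac12(1+|z_i|).$$
Therefore $|z_i|\le2|z_i^*|+2\sqrt\ell+1<\Lambda$ for all $i$. This contradicts $s\in T$. ∎
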